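# On the High-SNR Cost of Additive Superposition in Optical Intensity Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemes for the optical intensity broadcast channel (OI-BC) usually encode the messages separately and transmit the sum of the codewords. This paper determines the order of the largest rate loss that this restriction causes. The noise variances are fixed and distinct, and the intensity limit $\mathsf L$ tends to infinity under a peak constraint, an average constraint, or both in a fixed ratio. For any fixed number $K\ge2$ of users, superposition coding (SC) with independent layers, successive decoding and time sharing stays at distance $\Theta(\mathsf L^{-2/3})$ from the capacity region. For two users, we also treat additive codes with arbitrary codebooks and decoders. Their distance is $\Theta(\mathsf L^{-3/4})$ if the peak is limited, and $\Theta(\mathsf L^{-4/5}(\log \mathsf L)^{1/5})$ if only the average is limited.

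## I. Introduction

An intensity-modulated optical transmitter sends a nonnegative signal whose peak, mean, or both are limited [1]. The simplest way for it to serve several users is to prepare one signal per user and add them. This is also what happens when separately driven light sources share one path. Under a power constraint, adding independent Gaussian signals achieves the whole capacity region [2]. Under intensity constraints, the choice of the summands is a design problem.

Several choices have been studied. The authors in [3] used truncated Gaussian layers and obtained a constant gap at high signal-to-noise ratio (SNR). Evenly spaced discrete inputs were analyzed in [4]. Yang, Li and Wang [5] obtained a vanishing gap by splitting the maximum-entropy input into independent summands, using the decompositions in [6]. For finite constellations under a power constraint, the numerical study [7] found that optimized layers are generally dependent. These works evaluate particular schemes. They do not determine how close the best sum comes to capacity.

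In this paper, we ask how much rate is lost because the input is a sum. A good input has a density that jumps at the ends of the allowed range. The strong user's layer should instead be nearly Gaussian, and a sum is at least as smooth as each summand. We prove matching inner and outer bounds on the cost of this conflict.

| Scheme | Peak constraint, with or without average constraint | Average constraint only |
|---|---|---|
| Additive SC, $K\ge 2$ users | $\Theta(\mathsf L^{-2/3})$ | $\Theta(\mathsf L^{-2/3})$ |
| All additive codes, two users | $\Theta(\mathsf L^{-3/4})$ | $\Theta(\mathsf L^{-4/5}(\log\mathsf L)^{1/5})$ |

The first row covers every choice of layer distributions in the scheme of [5]. The second row gives the order of the gain from encoder cooperation. Indeed, additive codes are codes for a degraded interference channel, and the broadcast region is Sato's outer bound for that channel [8].

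The inner bounds in the second row apply Han–Kobayashi rate splitting [9] to smoothed decompositions. The outer bounds use the concavity of entropy power, which Costa applied to the power-constrained interference channel [10]. We extract information about single coordinates from the remainder term in Villani's proof of that concavity [11]. The exponent $3/4$ also needs an inequality for approximate decompositions of the uniform law (Lemma 8). Its exact decompositions were described by Lewis [12].

Sec. II sets up the model. Sec. III treats additive codes for two users, and Sec. IV treats additive SC for $K$ users. Sec. V concludes. Three technical lemmas are proved in the Appendices.

**Notation:** Logarithms are natural. Differential entropy, mutual information and relative entropy are $\mathsf h$, $\mathsf I$ and $\mathsf D$. For a variable with density $f$, we write $\mathsf J=\int|\nabla f|^2/f$ and, in one dimension, $\mathsf J_2=\int (f'')^2/f$. The variable $G_t$ is $\mathcal N(0,t)$, and $B_\tau$ has density proportional to $x^4(\tau-x)^4$ on $[0,\tau]$. Both are independent of everything else. Positive constants $c,C$ may change from line to line. They depend only on $K$, the noise variances and the ratio $\alpha$ defined below. We write $a\asymp b$ if $cb\le a\le Cb$. Asymptotic statements hold for all sufficiently large $\mathsf L$.

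## II. Channel Model

User $k$ observes
$$Y_k=X+Z_k,\qquad Z_k\sim\mathcal N(0,\sigma_k^2),\qquad 0<\sigma_1<\dots<\sigma_K .$$
An input is *admissible* if $0\le X\le\mathsf A$ and $\mathbb E X\le\mathsf E$. The noise variances are fixed, and there are two high-SNR regimes.

- *Peak constraint:* $\mathsf L=\mathsf A\to\infty$, with $\alpha=\mathsf E/\mathsf A\in(0,1]$ fixed. For $\alpha=1$ the average constraint is void.
- *Average constraint only:* $\mathsf A=\infty$ and $\mathsf L=\mathsf E\to\infty$.

The admissible input $X^*$ of maximal entropy is uniform, truncated exponential or exponential [1]. Its density on $[0,\mathsf A]$ is $p^*(x)=\kappa e^{-\theta x}$, where $\kappa\mathsf L>0$ and $\theta\mathsf L\ge0$ are constants. Its entropy is
$$h^*=-\log\kappa+\theta\mathsf E=\log\mathsf L+O(1).$$

**Lemma 1** ([13, Ch. 5]). The capacity region $\mathcal C$ is the closure of the set of nonnegative tuples with $R_k\le \mathsf I(U_k;Y_k|U_{k+1})$ for all $k$. Here $U_K\to\dots\to U_1=X$ is a Markov chain, $U_{K+1}$ is constant and $X$ is admissible.

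An *additive code* sends $x_1^n(m_1)+\dots+x_K^n(m_K)$. Every transmitted symbol lies in $[0,\mathsf A]$, and the mean over time and messages is at most $\mathsf E$. The decoders are arbitrary. Let $\mathcal A$ be the closure of the set of rate tuples that additive codes achieve with vanishing average error probability. By moving constants between the summands at each time, we may assume that all summands are nonnegative.

*Additive SC* uses independent nonnegative layers $X_1,\dots,X_K$ with finite means and with sum at most $\mathsf A$. With $S_k=X_1+\dots+X_k$ and $S_0=0$, successive decoding gives
$$R_k=\mathsf h(S_k+Z_k)-\mathsf h(S_{k-1}+Z_k).\tag{1}$$
We allow time sharing among finitely many such *slots*, subject to an overall mean of at most $\mathsf E$. The closure of the set of nonnegative tuples dominated by the resulting rates is $\mathcal S$. It contains the inner bounds of [5], and $\mathcal S\subseteq\mathcal A\subseteq\mathcal C$.

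For $\mathcal R\in\{\mathcal S,\mathcal A\}$, let $\mathsf{gap}(\mathcal R)$ be the least $\delta\ge0$ such that $((R_k-\delta)^+)_k\in\mathcal R$ for every $R\in\mathcal C$. By convexity,
$$\mathsf{gap}(\mathcal R)=\max_{\lambda\ge0,\ \sum_k\lambda_k=1}\Big\{\max_{R\in\mathcal C}\lambda\cdot R-\max_{R\in\mathcal R}\lambda\cdot R\Big\}.\tag{2}$$

## III. Gap Characterization of Additive Codes for Two-User OI-BCs

We first collect the tools shared by all constraints, and then derive the inner and outer bounds in each regime. Lemmas 2–4 hold for every $K\ge2$. In the rest of the section, $K=2$. Put
$$s=\begin{cases}\mathsf A^{1/4},&\text{peak constraint},\\ (\mathsf E\log\mathsf E)^{1/5},&\text{average constraint only}.\end{cases}$$
We will show that $\mathsf{gap}(\mathcal A)\asymp s/\mathsf L$.

### A. Preliminary

The first lemma is a duality bound of the type used in [1], [14], with the divergence term retained. It is proved in Appendix A.

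**Lemma 2.** For $\sigma_1^2\le t\le\mathsf L$ there is a probability density $Q_t\le C/\mathsf L$ that is proportional to $p^*$ on $[0,\mathsf A]$, has mass at most $C\sqrt t/\mathsf L$ outside this interval, and has the following properties. For $X\in[0,\mathsf A]$ with finite mean, write $\mathsf d_t(X)=\mathsf D(P_{X+G_t}\|Q_t)$ and $\mathsf d=\mathsf d_{\sigma_2^2}$. Then
$$\mathsf h(X+G_t)+\mathsf d_t(X)\le h^*+\theta(\mathbb EX-\mathsf E)+C\sqrt t/\mathsf L,\tag{3}$$
$$\Pr(X+Z_2\in I)\le C|I|/\mathsf L+2\,\mathsf d(X)\quad\text{for every interval }I.\tag{4}$$
Moreover, there is a constant $c_0\ge1$ such that
$$\mathbb Ee^{-X/\ell}\asymp \ell/\mathsf L\quad\text{whenever}\quad c_0\max\{1,\mathsf L\,\mathsf d(X)\}\le\ell\le\mathsf L.\tag{5}$$

Define
$$g_k(v)=\tfrac12\log 2\pi e(v+\sigma_k^2),\qquad r_1(v)=g_1(v)-g_1(0),\qquad r_2(v)=h^*-g_2(v).$$
Let $V=S+G_v$ and $\varphi(t)=\mathsf h(S+G_t)$. Observing both $V$ and $S+Z_k$ is equivalent to observing $S$ in Gaussian noise of variance $t_k=v\sigma_k^2/(v+\sigma_k^2)$. Hence
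$$\mathsf I(S;S+Z_k|V)=g_k(v)-g_k(0)+\varphi(t_k)-\varphi(v).\tag{6}$$

The next lemma provides the benchmark for all our bounds. Part (a) is Bergmans' argument [2], as used in [3], [5].

**Lemma 3.**

(a) For every $R\in\mathcal C$ there are $0=v_0\le\dots\le v_K$ with $R_k\le g_k(v_k)-g_k(v_{k-1})$ for all $k$ and $g_K(v_K)\le h^*+C/\mathsf L$.

(b) If $v>0$ and $r_2(v)\ge0$, then $(r_1(v),r_2(v),0,\dots,0)\in\mathcal C$.

*Proof.* (a) Define the $v_k$ by $\mathsf h(Y_k|U_k)=g_k(v_{k-1})$ and $\mathsf h(Y_K)=g_K(v_K)$. The conditional entropy power inequality gives $\mathsf h(Y_k|U_{k+1})\le g_k(v_k)$. This proves the rate bounds, and hence the ordering of the $v_k$. The last claim follows from (3).

(b) Take $X=S=X^*$ and $U_2=V$. The function $\varphi$ is nondecreasing and at least $h^*$. By (6), the rates in Lemma 1 satisfy
$$R_2=\varphi(\sigma_2^2)-g_2(v)+\varphi(v)-\varphi(t_2)\ge r_2(v),$$
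$$R_1+R_2=r_1(v)-g_2(v)+\varphi(\sigma_2^2)-\varphi(t_2)+\varphi(t_1)\ge r_1(v)+r_2(v).$$
User 1 can decode the message of user 2, so the excess $R_2-r_2(v)$ can be transferred to user 1. ∎

**Lemma 4** ([11], [15]). Let $S\in\mathbb R^n$ have exponentially decaying tails, and let $f_t$ be the density of $W_t=S+G_t^n$. Then
$$\frac{d}{dt}\mathsf h(W_t)=\frac12\mathsf J(W_t),\qquad \frac{d}{dt}\mathsf J(W_t)=-\sum_{i,j}\mathbb E\big[(\partial_{ij}\log f_t(W_t))^2\big],\qquad e^{2\mathsf h(W_t)/n}\,\mathsf J(W_t)\ge2\pi en.$$
For $n=1$, the first identity needs only a finite mean [16]. For independent real $S_i$ and $a_i\ge0$ with $\sum_i a_i=1$, we have $\mathsf J(\sum_i S_i)\le\sum_i a_i^2\,\mathsf J(S_i)$.

Both inner bounds come from the following rate-splitting scheme.

**Lemma 5.** Suppose that for every $v>0$ there are independent $X_1,X_2\ge0$, with exponentially decaying tails and admissible sum, such that
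$$h^*-\mathsf h(X_1+X_2)\le\delta,\qquad \min\{\mathsf J(X_1),\,v\,\mathsf J_2(X_1)\}\le\delta,\qquad \frac{h^*-\mathsf h(X_2)}{1+v}\le\delta.\tag{7}$$
Then $\mathsf{gap}(\mathcal A)\le C(\delta+1/\mathsf L)$.

*Proof.* By (2), it suffices to compare the maxima of $R_1+\lambda R_2$. For $\lambda\le1$, serving user 1 alone is optimal. For any $\lambda$, Lemma 3(a) gives
$$\max_{\mathcal C}(R_1+\lambda R_2)\le\sup_{u\ge0}\{r_1(u)+\lambda r_2(u)\}+C\lambda/\mathsf L.\tag{8}$$
For $\lambda\ge\sigma_2^2/\sigma_1^2$ the supremum is attained at $u=0$, and user 2 alone achieves $r_2(0)$. Every remaining weight has the form $\lambda=(v+\sigma_2^2)/(v+\sigma_1^2)$ with $v>0$, and then the supremum is attained at $u=v$.

Fix this $v$, let $V=X_1+G_v$, and split $m_1=(m',m'')$. Encoder 1 uses a random superposition codebook with centers $V^n(m')$ and codewords $X_1^n(m',m'')$. Encoder 2 uses an independent random codebook $X_2^n(m_2)$. The sum $X_1^n+X_2^n$ is sent, so the code is additive. Both users decode $m'$ and then $m_2$, after which user 1 decodes $m''$. The standard analysis [9], [13] shows that $\mathcal A$ contains the pair
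$$R_1=\mathsf I(V;Y_2)+\mathsf I(X_1;Y_1|V,X_2),\qquad R_2=\mathsf I(X_2;Y_2|V).$$
Applying (6) with $S=X_1$, we obtain
$$R_1+\lambda R_2=r_1(v)+\lambda r_2(v)+\lambda\big(\mathsf h(Y_2)-h^*\big)-(\lambda-1)\mathsf I(V;Y_2)+\Xi,$$
where $\Xi=(\lambda-1)[\varphi(v)-\varphi(t_2)]-[\varphi(t_2)-\varphi(t_1)]$.

We have $\mathsf h(Y_2)\ge h^*-\delta$ and $\lambda-1\le C/(1+v)$. Also
$$\mathsf I(V;Y_2)\le\mathsf I(X_1;Y_2)\le h^*+C/\mathsf L-\mathsf h(X_2).$$
It remains to bound $\Xi$. Since $(\lambda-1)(v-t_2)=t_2-t_1\le\sigma_2^2$ and $\varphi'(t)=\frac12\mathsf J(X_1+G_t)$ is nonincreasing,
$$-\Xi\le\tfrac12\sigma_2^2\big[\mathsf J(X_1+G_{t_1})-\mathsf J(X_1+G_v)\big].$$
The bracket is at most $\mathsf J(X_1)$. It is also at most $v\,\mathsf J_2(X_1)$. Indeed, integration by parts gives
$$\int f_t\,\big((\log f_t)''\big)^2=\int\frac{(f_t'')^2}{f_t}-\frac13\int\frac{(f_t')^4}{f_t^3}\le\mathsf J_2(X_1),$$
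because the convex functional $\mathsf J_2$ does not increase under convolution. Comparison with (8) completes the proof. ∎

The strong user's layer will be a factor from [5], [6] with smoothed jumps. The following estimate is proved in Appendix B.

**Lemma 6.** Let $w\ge s$. Suppose that $X'$ is exponential with mean $w$, or has density proportional to $e^{-\vartheta x}$ on $[0,w]$ with $0\le\vartheta\le1/w$. Then
$$\mathsf J(X'+B_s)\le \frac{C}{ws},\qquad \mathsf J_2(X'+B_s)\le \frac{C}{ws^3}.$$

With $\bar v=1+\min\{v,s^2\}$, it follows that
$$\min\{\mathsf J(X'+B_s),\,v\,\mathsf J_2(X'+B_s)\}\le C\bar v/(ws^3).\tag{9}$$

Both outer bounds come from the next lemma. In a very good additive code, some symbol of the weak user must have a heavy cluster near zero, and must also resemble $X^*$ on a coarse scale.

**Lemma 7.** Let $\eta\in(0,1)$ be sufficiently small, and let $\mathsf L$ be large depending on $\eta$. Put $\ell=20c_0\eta s$ and $t_*=\mathsf L^{5/6}$. If $\mathsf{gap}(\mathcal A)\le\eta s/\mathsf L$, then there are independent bounded $X_1,X_2\ge0$ with $X_1+X_2\le\mathsf A$ such that
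$$\mathsf d(X_1+X_2)\le\frac{20\eta s}{\mathsf L},\qquad \mathbb Ee^{-X_2/\ell}\ge\frac c{\ell^2},\qquad \mathsf d_{t_*}(X_2)\le\frac{C\eta s^3}{\mathsf L}.\tag{10}$$
The constants $c,C$ do not depend on $\eta$.

*Proof.* Put $v=s^2$ and $\delta=\eta s/\mathsf L$, so that $\delta v\to0$ and $\delta\mathsf L\to\infty$. By Lemma 3(b) and Fano's inequality, there is an additive code of some length $n$ with
$$\tfrac1n\mathsf I(X_1^n;X_1^n+Z_1^n)\ge r_1(v)-2\delta,\qquad \tfrac1n\mathsf I(X_2^n;Y_2^n)\ge r_2(v)-2\delta.\tag{11}$$
Let $f_t$ be the density of $W=X_1^n+G_t^n$, and define
$$N(t)=\frac{e^{2\mathsf h(W)/n}}{2\pi e},\qquad J(t)=\frac{\mathsf J(W)}n,\qquad H_i(t)=\mathbb E\big[(\partial_{ii}\log f_t(W)+J(t))^2\big].$$
Let $H(t)$ be the average of $H_i(t)$ over $i$. The average of $\mathbb E\,\partial_{ii}\log f_t(W)$ is $-J(t)$, so Lemma 4 gives
$$N'=NJ\ge1,\qquad N''\le-NH\le0.\tag{12}$$

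*Step 1: The slope of $N$ is close to one.* The first inequality in (11) gives $N(\sigma_1^2)\ge(v+\sigma_1^2)e^{-4\delta}$. Since $N'\ge1$, also $N(\sigma_2^2)\ge(v+\sigma_2^2)e^{-4\delta}$. The second inequality reads
$$\frac1n\mathsf h(Y_2^n)-\frac12\log\frac{N(\sigma_2^2)}{v+\sigma_2^2}\ge h^*-2\delta,$$
and (3) gives $\mathsf h(Y_2^n)/n\le h^*+\delta$. Therefore
$$\mathsf h(Y_2^n)/n\ge h^*-4\delta,\qquad N(\sigma_2^2)\le(v+\sigma_2^2)e^{6\delta}.\tag{13}$$
By concavity, for $t\ge\sigma_2^2$,
$$N'(t)\le\frac{N(\sigma_2^2)-N(\sigma_1^2)}{\sigma_2^2-\sigma_1^2}\le1+C\delta v.\tag{14}$$
In this range $N(t)\ge v/2$, and thus $J(t)\le4/v$.

*Step 2: Three averages are small.* By (3), (13) and subadditivity of entropy,
$$\frac1n\sum_i\mathsf d(X_{1,i}+X_{2,i})\le5\delta.\tag{15}$$
By (12) and (14), $\int_{\ell^2}^{2\ell^2}NH\,dt\le C\delta v$. We can therefore fix $t\in[\ell^2,2\ell^2]$ with
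$$H(t)\le C\delta/\ell^2.\tag{16}$$
Next, data processing and (14) give
$$\mathsf h(Y_2^n)-\mathsf h(X_2^n+G_{t_*}^n)\le\mathsf I(X_1^n;X_1^n+X_2^n+G^n_{t_*})\le\frac n2\log\frac{N(t_*)}{t_*}\le n\Big(\frac v{t_*}+C\delta v\Big).$$
In both regimes, $v/t_*$ and $\sqrt{t_*}/\mathsf L$ are $o(\delta v)$. Hence (3) and (13) yield
$$\frac1n\sum_i\mathsf d_{t_*}(X_{2,i})\le C\delta v.\tag{17}$$
By Markov's inequality, there is an index $i$ at which the terms averaged in (15)–(17) are all at most four times the stated bounds. Put $X_k=X_{k,i}$ and $X=X_1+X_2$. The first and third claims in (10) follow.

*Step 3: The weak user has a cluster near zero.* Tilt the laws of $X_1$, $X_2$ and $X$ by $e^{-x/\ell}$. Applying (5) at $\ell$ and at $2\ell$ gives
$$\mathbb E[X^2e^{-X/\ell}]\le C\ell^2\,\mathbb Ee^{-X/(2\ell)}\le C\ell^2\,\mathbb Ee^{-X/\ell}.$$
The tilted $X$ is the independent sum of the tilted $X_1$ and $X_2$. So the tilted $X_1$ has variance at most $C\ell^2$.

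Let $\tilde f(y)\propto e^{-y_i/\ell}f_t(y)$. Under $\tilde f$, the coordinate $W_i$ is the tilted $X_1$ plus an independent Gaussian of variance $t$. Its variance is thus at most $C_1\ell^2$ for a constant $C_1$. Since $\partial_{ii}\log\tilde f=\partial_{ii}\log f_t$, the Cramér–Rao inequality gives
$$\tilde{\mathbb E}[-\partial_{ii}\log f_t]=\tilde{\mathbb E}\big[(\partial_i\log\tilde f)^2\big]\ge\frac1{C_1\ell^2}.$$
For small $\eta$ we have $J(t)\le4/s^2\le1/(2C_1\ell^2)$. Subtracting $J(t)$ and applying the Cauchy–Schwarz inequality, we get
$$H_i(t)\ge\frac c{\ell^4}\,\frac{(\mathbb Ee^{-W_i/\ell})^2}{\mathbb Ee^{-2W_i/\ell}}\ge\frac c{\ell^4}\,\mathbb Ee^{-X_1/\ell}.$$
The last step uses $X_1\ge0$ and $t\le2\ell^2$. Hence $\mathbb Ee^{-X_1/\ell}\le C\delta\ell^2\le C\ell^3/\mathsf L$. By (5), $\mathbb Ee^{-X_1/\ell}\,\mathbb Ee^{-X_2/\ell}\ge c\ell/\mathsf L$, and the second claim follows. ∎

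### B. Peak-Intensity Constrained OI-BC

This subsection covers every $\alpha\in(0,1]$.

#### 1) Preliminary

For a real variable $T$, let $\chi(T)$ be the $L^2[0,1]$ distance between the density of $T\bmod1$ and the constant $1$. The following inequality limits how close to uniform a sum and one of its summands can be at the same time.

**Lemma 8.** Let $S,T_0\ge0$ be independent, with $S+T_0\le1$ and $w=\mathbb ES>0$. Put $T=T_0+B_{w/8}$. Then
$$w\big(\tfrac12-\chi(T)^2\big)\le3\,\chi(T)\,\chi(S+T).$$

*Proof.* Put $\tau=w/8$. By independence $T_0\le1-w$, so $T\le1-\tau$. Also $S+T\le1+\tau$. Let $p$, $q$ and $\bar q$ be the densities of $T$, $S+T$ and $(S+T)\bmod1$. Consider
$$I=\int(2x-1)\,q(x)\,p(1-x)\,dx.$$
For fixed $y$, the function $p(x-y)p(1-x)$ is symmetric about $x=(1+y)/2$. Consequently,
$$I=\mathbb E\Big[S\int p(x-S)\,p(1-x)\,dx\Big]\le w\|p\|_2^2=w\big(1+\chi(T)^2\big).\tag{18}$$
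On the other hand, $p(1-x)$ vanishes outside $[\tau,1]$, and $q=\bar q$ on this interval. Replace $q$ by $\bar q$ and expand both densities around $1$. This gives
$$I\ge2\,\mathbb E[(S+T)\bmod1]-2\,\mathbb ET-\chi(T)\chi(S+T)=2w-2\Pr(S+T>1)-\chi(T)\chi(S+T).$$
Moreover,
$$\Pr(S+T>1)\le\int_0^\tau\bar q\le\tau+\sqrt\tau\,\chi(S+T)\le2\tau+\chi(S+T)^2.$$
Convolution on the circle gives $\chi(S+T)\le\chi(T)$. Combining these bounds with (18) proves the lemma. ∎

For $X\in[0,\mathsf A]$, let $\hat X$ have the law of $X$ tilted by $e^{\theta x}$. This tilt commutes with independent sums and makes $X^*$ uniform. Appendix C converts divergence bounds into bounds on $\chi$, as follows.

**Lemma 9.** Let $\sigma_1^2\le t\le\mathsf A$ and $0<\tau\le\mathsf A$. Suppose that $X\in[0,\mathsf A]$ and $\Pr(X\in I)\le C\tau/\mathsf A$ for all intervals $I$ of length $\tau$. Then
$$\chi\big((\hat X+B_\tau)/\mathsf A\big)^2\le C\big(\mathsf d_t(X)+\sqrt t/\mathsf A+t^2/\tau^4\big).$$

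#### 2) Bounds on the Gap

For the inner bound, we start from the lattice layer of [5]. Its atoms are widened gradually until they merge, away from the two ends.

**Theorem 1 (Inner Bound).** For a two-user OI-BC with a peak constraint, $\mathsf{gap}(\mathcal A)\le C\mathsf A^{-3/4}$.

*Proof.* We verify (7) with $\delta=Cs/\mathsf A$. Given $v$, put
$$m=\lceil\sqrt{\bar v}\,\rceil,\qquad M=\lfloor\mathsf A/(ms)\rfloor,\qquad w=\mathsf A/M.$$
Then $m\le2s$, $ms\le w\le2ms$, $w^2\le C\mathsf A$ and $M\ge2m$. For $0\le j<M$, let
$$\beta_j=\min\Big\{1,\frac{(j+1)^2}{m^2},\frac{(M-j)^2}{m^2}\Big\},\qquad \mu(x)=\sum_{j=0}^{M-1}\frac1{\beta_j}\mathbf 1\{|x-jw|<\beta_jw/2\}.$$
Put $\beta_{-1}=\beta_M=0$, and let $F_j$ be the distribution function of the uniform law on $[-\beta_jw/2,\beta_jw/2]$. Then, almost everywhere,
$$\mu*\frac{\mathbf 1_{[0,w]}}w=\mathbf 1_{[0,\mathsf A]}+\xi,\qquad \xi(x)=\sum_{j=0}^M(F_j-F_{j-1})(x-jw).$$
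The $j$th term of $\xi$ is odd about $jw$. It is supported on an interval of length $w\max\{\beta_j,\beta_{j-1}\}$, and is bounded by $|\beta_j-\beta_{j-1}|/\max\{\beta_j,\beta_{j-1}\}$. These intervals do not overlap, and at most $2m$ terms are nonzero. Hence
$$\|\xi\|_2^2\le8w/m,\qquad\|\xi\|_1\le2w,\qquad\Big|\int\xi\psi\Big|\le2w^2\sup_{[-w,\mathsf A+w]}|\psi'|\tag{19}$$
for every smooth $\psi$.

Let $X'$ and $X''$ be independent, with densities proportional to $e^{-\theta x}\mathbf 1_{[0,w]}$ and $e^{-\theta x}\mu$. Their sum has density $z^{-1}\kappa e^{-\theta x}(\mathbf 1_{[0,\mathsf A]}+\xi)$. By (19), $z=1+O(1/\mathsf A)$ and $\mathbb E[X'+X'']=\mathbb EX^*+O(1)$. Inside $[0,\mathsf A]$ we have $(1+\xi)\log(1+\xi)\le\xi+\xi^2$, and outside we have $0\le\xi\le1$. Therefore
$$\mathsf h(X'+X'')\ge h^*-\frac C{\mathsf A}-\frac1z\int\kappa e^{-\theta x}(\xi+\xi^2)\ge h^*-\frac{Cs}{\mathsf A}.$$
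Furthermore, $\|\mu-\mathbf 1_{[0,\mathsf A]}\|_1\le Cmw$ and $\int\mu\log\mu=w\sum_j\log(1/\beta_j)\le4mw$. Computing the entropy of $X''$ from its density gives
$$\mathsf h(X'')\ge h^*-Cmw/\mathsf A\ge h^*-C\bar vs/\mathsf A.$$

Note that $X''\ge-s$ and $X'+X''\le\mathsf A+s$. Take $X_1=\rho(X'+B_s)$ and $X_2=\rho(X''+s)$, where $\rho=1-Cs/\mathsf A$ makes the sum admissible. The two entropy bounds give the first and third conditions in (7). By (9), the second quantity in (7) is at most $Cm/s^4\le Cs/\mathsf A$. Lemma 5 completes the proof. ∎

**Theorem 2 (Outer Bound).** For a two-user OI-BC with a peak constraint, $\mathsf{gap}(\mathcal A)\ge c\mathsf A^{-3/4}$.

*Proof.* Suppose that $\mathsf{gap}(\mathcal A)\le\eta\mathsf A^{-3/4}$, and take $X_1,X_2,\ell$ from Lemma 7. Put $X=X_1+X_2$ and $w=\mathbb E\hat X_1\ge\mathbb EX_1$. With $w'=\max\{w,\ell\}$, Jensen's inequality, (5) and (10) give
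$$Cw'/\mathsf A\ge\mathbb Ee^{-X/w'}\ge e^{-1}\,\mathbb Ee^{-X_2/\ell}\ge c/\ell^2.$$
Since $\ell^3=o(\mathsf A)$, we conclude that $w'=w$ and
$$w/\mathsf A\ge c\,\eta^{-2}\mathsf A^{-1/2}.\tag{20}$$

Put $\tau=w/8$. The event $\{X_1\le2w,\ |Z_2|\le\sigma_2\}$ has probability at least $1/4$. So (4) and (10) show that $\Pr(X_2\in I)\le C\tau/\mathsf A$ for every interval $I$ of length $\tau$. By independence, the same holds for $X$.

Apply Lemma 9 to $X_2$ with $t=t_*$, and to $X$ with $t=\sigma_2^2$. By (20), $t_*^2/\tau^4\le C\mathsf A^{-1/3}$. For large $\mathsf A$ we obtain
$$\chi\big((\hat X_2+B_\tau)/\mathsf A\big)^2\le C\eta\mathsf A^{-1/4},\qquad\chi\big((\hat X+B_\tau)/\mathsf A\big)^2\le C\eta\mathsf A^{-3/4}.$$
Lemma 8, with $S=\hat X_1/\mathsf A$ and $T_0=\hat X_2/\mathsf A$, now gives $w/\mathsf A\le C\eta\mathsf A^{-1/2}$. This contradicts (20) when $\eta$ is a small enough constant. ∎

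### C. Average-Intensity Constrained OI-BC

Here the input range has only one end, so Lemma 8 does not apply. A single cluster in the weak user's layer is enough.

**Theorem 3 (Inner Bound).** For a two-user OI-BC with only an average constraint, $\mathsf{gap}(\mathcal A)\le C\mathsf E^{-4/5}(\log\mathsf E)^{1/5}$.

*Proof.* Given $v$, put $w=s\bar v/\log(1+\bar v)$ and $\mathsf E'=\mathsf E-s$. Then $s\le w\le Cs^3<\mathsf E'$. Let $X'$ be exponential with mean $w$. Independently, let $X''$ equal $0$ with probability $w/\mathsf E'$, and otherwise be exponential with mean $\mathsf E'$. Then $X'+X''$ is exponential with mean $\mathsf E'$ [5, Lemma 5], [6].

Take $X_1=X'+B_s$ and $X_2=X''+D$, where $D$ is independent and uniform on $[0,s]$. The sum has mean $\mathsf E$ and entropy at least $1+\log\mathsf E'\ge h^*-Cs/\mathsf E$. By (9), the second quantity in (7) is at most $Cs^{-4}\log\mathsf E=Cs/\mathsf E$.

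The density of $X_2$ is at most
$$\frac1{\mathsf E'}\,e^{-(x-s)/\mathsf E'}\Big(1+\frac ws\mathbf 1\{x\le s\}\Big).$$
Since $\mathbb EX_2\ge\mathsf E'-w$ and $\Pr(X_2\le s)\le2w/\mathsf E'$, this gives
$$h^*-\mathsf h(X_2)\le C\,\frac w{\mathsf E}\log\Big(1+\frac ws\Big)\le\frac{C\bar vs}{\mathsf E}.$$
Thus (7) holds with $\delta=Cs/\mathsf E$, and Lemma 5 applies. ∎

**Theorem 4 (Outer Bound).** For a two-user OI-BC with only an average constraint, $\mathsf{gap}(\mathcal A)\ge c\,\mathsf E^{-4/5}(\log\mathsf E)^{1/5}$.

*Proof.* Suppose that $\mathsf{gap}(\mathcal A)\le\eta s/\mathsf E$, and apply Lemma 7. Since $\mathbb Ee^{-X_2/\ell}\ge c/\ell^2$, summing a geometric series shows that some interval of length $\ell$ has $X_2$-probability at least $c/\ell^2$.

Enlarge this interval by $\sqrt{t_*}$ on each side. The result has probability $p\ge c/\ell^2$ under $X_2+G_{t_*}$, and probability $q\le C\mathsf E^{-7/12}$ under $Q_{t_*}$. In particular, $p/q\ge\mathsf E^{1/6}$ for large $\mathsf E$. By data processing,
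$$\mathsf d_{t_*}(X_2)\ge p\log\frac pq-p\ge\frac{c\log\mathsf E}{\eta^2s^2}=\frac{c\,s^3}{\eta^2\,\mathsf E}.$$
This contradicts (10) when $\eta$ is a small enough constant. ∎

Theorems 1–4 together give the following result.

**Theorem 5 (Asymptotic Gap).** For a two-user OI-BC with fixed $\sigma_1<\sigma_2$, at high SNR,
$$\mathsf{gap}(\mathcal A)\asymp\begin{cases}\mathsf A^{-3/4},&\text{peak constraint, with }\alpha\in(0,1]\text{ fixed},\\ \mathsf E^{-4/5}(\log\mathsf E)^{1/5},&\text{average constraint only}.\end{cases}$$

## IV. Gap Characterization of Additive SC for $K$-User OI-BCs

For additive SC, one argument covers all constraints and every $K\ge2$. The inner bound allocates variance by marginal utility, as in [17], and replaces the Gaussian layers by beta layers.

**Theorem 6 (Inner Bound).** For a $K$-user OI-BC in either regime, $\mathsf{gap}(\mathcal S)\le C\mathsf L^{-2/3}$.

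*Proof.* Fix $\lambda$ as in (2), and let $j$ be the smallest index of maximal weight. Put $b=\mathsf L^{1/3}$, $u=b^2/7$ and
$$\Gamma(y)=\frac12\int_0^y\max_k\frac{\lambda_k}{z+\sigma_k^2}\,dz.$$
The maximum in the integral is at most $\lambda_j/z$. So Lemma 3(a) gives, for every $R\in\mathcal C$,
$$\lambda\cdot R\le\Gamma(v_K)\le\Gamma(u)+\lambda_j\big(h^*-\tfrac12\log2\pi eu\big)+C/\mathsf L.\tag{21}$$

An index that attains the maximum in $\Gamma$ has larger weight than all smaller indices. For $k'<k$, the ratio $(z+\sigma_{k'}^2)/(z+\sigma_k^2)$ increases with $z$. Hence there are $0=u_0<\dots<u_n=u$ and $k_1<\dots<k_n\le j$ such that $k_i$ attains the maximum on $(u_{i-1},u_i)$. With $k_{n+1}=j$, the weights $\lambda_{k_i}$ are nondecreasing in $i$.

For $i\le n$, put $w_i=u_i-u_{i-1}$, and define $m_i\ge2$ by $w_i=b^2/(2m_i+3)$. Give user $k_i$ a layer with density proportional to $(x(2b-x))^{m_i}$ on $[0,2b]$. Beta integrals show that its variance is $w_i$ and that its Fisher information is
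$$\frac{m_i(2m_i+1)}{(m_i-1)b^2}\le\frac1{w_i}+\frac3{b^2}.$$
Give user $j$ the layer $(1-2Kb/\mathsf E)X^*$, in addition to any layer already assigned. The total input is admissible, and $\mathsf h(Y_j)\ge h^*-Cb/\mathsf L$.

Let $T_i$ be the sum of the first $i$ beta layers, and put
$$\Delta_i(t)=\tfrac12\log2\pi e(u_i+t)-\mathsf h(T_i+G_t)\ge0.$$
The last inequality of Lemma 4, with coefficients proportional to the variances, gives $\mathsf J(T_i+G_t)\le1/(u_i+t)+3/b^2$. Thus $-\Delta_i'\le3/(2b^2)$. By (1), the scheme achieves
$$\lambda\cdot R=\Gamma(u)+\lambda_j\big(\mathsf h(Y_j)-g_j(u)\big)-\sum_{i=1}^n\Big[\lambda_{k_i}\Delta_i(\sigma_{k_i}^2)-\lambda_{k_{i+1}}\Delta_i(\sigma_{k_{i+1}}^2)\Big].$$
Since the weights are nondecreasing and $\Delta_i\ge0$, the last sum is at most $3\sigma_K^2/(2b^2)$. The difference from (21) is therefore at most $C(b/\mathsf L+b^{-2})\le C\mathsf L^{-2/3}$. ∎

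The outer bound limits the sum rate at every rate of the second user.

**Theorem 7 (Outer Bound).** For a $K$-user OI-BC in either regime, every $R\in\mathcal S$ satisfies
$$R_1+R_2\le h^*-g_1(0)+\frac{C-c\,e^{R_2/2}}{\mathsf L}.\tag{22}$$

*Proof.* Consider one slot. By (1), its first two rates depend only on $X_1$ and $X_2$. Let $f$ be the density of $W=X_1+Z_2$, and put
$$\epsilon=\mathsf d(S_2)+\mathsf J(W)+1/\mathsf L,\qquad\ell=c_0\mathsf L\epsilon.$$
Lemma 4 gives $\mathsf h(W)-\mathsf h(X_1+Z_1)\ge\frac12(\sigma_2^2-\sigma_1^2)\mathsf J(W)$. Together with (3), this yields
$$R_1+R_2\le h^*-g_1(0)+\theta(\mathbb ES_2-\mathsf E)+C/\mathsf L-c\epsilon.\tag{23}$$

We claim that $F=\max f$ satisfies $F\le C\ell^2/\mathsf L$. This is clear if $\ell>\mathsf L$, so assume $\ell\le\mathsf L$. Integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{-W/\ell}=\ell\int e^{-y/\ell}f'(y)\,dy\le\ell\big(\epsilon\,\mathbb Ee^{-2W/\ell}\big)^{1/2}.$$
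As $X_1\ge0$ and $\ell\ge1$, it follows that $\mathbb Ee^{-X_1/\ell}\le C\epsilon\ell^2$. Then (5), applied to $S_2$, gives $\mathbb Ee^{-X_2/\ell}\ge c/\ell^2$. So some interval of length $\ell$ has $X_2$-probability at least $c/\ell^2$.

If $F\le\epsilon\ell$, the claim holds. Otherwise, the bound
$$\big|\sqrt{f(y)}-\sqrt{f(y')}\big|\le\tfrac12\sqrt{\epsilon|y-y'|}$$
shows that $f\ge F/4$ on an interval of length $2\ell$. Then $W+X_2$ has density at least $cF/\ell^2$ on an interval of length $\ell$. By (4), $cF/\ell\le C\ell/\mathsf L$, which proves the claim.

Since $\mathsf h(W)\ge-\log F$, the claim and (3) give
$$R_2\le2\log(\mathsf L\epsilon)+\theta(\mathbb ES_2-\mathsf E)+C.\tag{24}$$
Now average (23) and (24) over the slots. The terms containing $\theta$ have nonpositive average. By Jensen's inequality and (24), the average of $\epsilon$ is at least $ce^{R_2/2}/\mathsf L$, where $R_2$ is now the averaged rate. Substitution into the average of (23) gives (22). This inequality is preserved under lowering rates and taking limits. ∎

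**Theorem 8 (Asymptotic Gap).** For a $K$-user OI-BC with fixed $K\ge2$ and fixed $\sigma_1<\dots<\sigma_K$, in either high-SNR regime,
$$\mathsf{gap}(\mathcal S)\asymp\mathsf L^{-2/3}.$$

*Proof.* The upper bound is Theorem 6. Let $\delta=\mathsf{gap}(\mathcal S)$, and take $v=a\mathsf L^{2/3}$ for a constant $a\ge1$. Then
$$r_1(v)+r_2(v)\ge h^*-g_1(0)-C/v,\qquad e^{r_2(v)/2}\ge c\,a^{-1/4}\mathsf L^{1/3}.$$
By Lemma 3(b), $(r_1(v)-\delta,r_2(v)-\delta,0,\dots,0)\in\mathcal S$. Since $\delta\le1$, Theorem 7 gives
$$2\delta\ge\big(c\,a^{-1/4}-C/a\big)\mathsf L^{-2/3}-C/\mathsf L.$$
A large constant $a$ makes the coefficient positive. ∎

## V. Concluding Remarks

We determined the order of the largest high-SNR loss caused by adding separately encoded signals in an OI-BC. No choice of independent layers improves the exponent $2/3$ of additive SC. For two users, additive codes do strictly better if the weak user decodes part of the strong user's message. This brings the exponent to $3/4$ under a peak constraint, and to $4/5$, with a logarithmic factor, under an average constraint alone. No additive code improves these orders. Under a power constraint, in contrast, the three regions $\mathcal S$, $\mathcal A$ and $\mathcal C$ coincide.

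We have not determined the leading constants, nor the order of $\mathsf{gap}(\mathcal A)$ for three or more users.

## Appendix A: Proof of Lemma 2

Put $\psi(y)=(2+y/\sqrt t)\mathbf 1\{y<0\}$ and
$$Q_t(y)=\zeta^{-1}\kappa\exp\big(-\theta y+\psi(y)+\psi(\mathsf A-y)\big),$$
where $\zeta$ is the normalizing constant and the last term is omitted if $\mathsf A=\infty$. For large $\mathsf L$ we have $\theta\sqrt t\le1/2$. Hence $1\le\zeta\le1+C\sqrt t/\mathsf L$ and $Q_t\le e^2\kappa$.

For $x,u\ge0$, we have $\Pr(G_t>x+u)\le e^{-u^2/(2t)}\Pr(G_t>x)$. Integrating over $u$ gives $\mathbb E(G_t-x)^+\le2\sqrt t\,\Pr(G_t>x)$, which says that $\mathbb E\psi(x+G_t)\ge0$. Therefore
$$-\mathbb E\log Q_t(X+G_t)\le\log\zeta-\log\kappa+\theta\,\mathbb EX,$$
and (3) follows.

For densities $p,q$ and a function $0\le\omega\le1$, the triangle inequality and the Hellinger bound give
$$\Big|\Big(\int\omega p\Big)^{1/2}-\Big(\int\omega q\Big)^{1/2}\Big|\le\|\sqrt p-\sqrt q\|_2\le\sqrt{\mathsf D(p\|q)}.\tag{25}$$
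Taking $\omega=\mathbf 1_I$ proves (4). Now take $\omega(y)=\min\{1,e^{-y/\ell}\}$ with $1\le\ell\le\mathsf L$. Then $\int\omega Q_{\sigma_2^2}\asymp\ell/\mathsf L$, and $\mathbb E\omega(x+Z_2)\asymp e^{-x/\ell}$ for $x\ge0$. Since $\mathsf d(X)\le\ell/(c_0\mathsf L)$, inequality (25) proves (5) when $c_0$ is large enough. ∎

## Appendix B: Proof of Lemma 6

Let $p$, $k$ and $f=p*k$ be the densities of $X'$, $B_s$ and their sum. In the bounded case,
$$f'(y)=p(0)k(y)-p(w)k(y-w)-\vartheta f(y),$$
$$f''(y)=p(0)k'(y)-p(w)k'(y-w)-\vartheta f'(y).$$
In the exponential case, the same formulas hold with $\vartheta=1/w$ and without the terms containing $p(w)$.

We have $p\asymp1/w$ on $[0,w]$. For $0\le y\le s$,
$$f(y)\ge\frac cw\Big(\frac ys\Big)^5,\qquad k(y)\le\frac Cs\Big(\frac ys\Big)^4,\qquad|k'(y)|\le\frac C{s^2}\Big(\frac ys\Big)^3.$$
Hence $\int p(0)^2k^2/f\le C/(ws)$ and $\int p(0)^2(k')^2/f\le C/(ws^3)$. The terms containing $p(w)$ are bounded in the same way, measuring distance from $w+s$. The remaining terms contribute at most $C\vartheta^2$ to $\mathsf J$ and $C\vartheta^2\mathsf J$ to $\mathsf J_2$. Since $\vartheta\le1/w\le1/s$, both bounds follow. ∎

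## Appendix C: Proof of Lemma 9

Write $\gamma=\mathsf d_t(X)+\sqrt t/\mathsf A$. Let $p$ be the density of $Y=X+G_t$. Then $\hat p(y)=e^{\theta y}p(y)/\mathbb Ee^{\theta Y}$ is the density of $\hat X+G_t+\theta t$, and $\hat p\le Cp$ on $(-\infty,2\mathsf A]$.

The function $e^{\theta y}Q_t(y)$ is constant on $[0,\mathsf A]$. By (25), there is therefore a number $a\ge0$ with
$$\int_0^{\mathsf A}\big(\sqrt{\hat p}-a\big)^2\le C\gamma.$$
Again by (25), the mass of $\hat p$ outside $[0,\mathsf A]$ is at most
$$C\Pr(Y\notin[0,\mathsf A])+\Pr(G_t+\theta t>\mathsf A)\le C\gamma.$$
So the first bound remains true after $\hat p$ is wrapped modulo $\mathsf A$. The wrapped density has total mass one, so we may replace $a$ by $\mathsf A^{-1/2}$ at the cost of a factor $4$. Thus its squared Hellinger distance from the uniform law on the circle is at most $C\gamma$. Rotating by $-\theta t$ and adding $B_\tau$ do not increase this distance.

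Let $q$ and $q_t$ be the densities of $\hat X+B_\tau$ and $\hat X+B_\tau+G_t$ modulo $\mathsf A$. The tilt changes probabilities by bounded factors, so the hypothesis on intervals gives $q\le C/\mathsf A$ and $|q''|\le C/(\mathsf A\tau^2)$. The first bound also holds for $q_t$, and it turns the Hellinger estimate into
$$\mathsf A\int_0^{\mathsf A}(q_t-1/\mathsf A)^2\le C\gamma.$$
The second bound and Taylor's formula give $|q_t-q|\le Ct/(\mathsf A\tau^2)$. The triangle inequality completes the proof. ∎
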